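# Exact Recovery and the Sharp Phase Transition for Matrix Networks with Missing Matrices

Claude

*Autonomous unpublished manuscript*

## Abstract

A matrix network attaches an $n\times n$ matrix to each of the $N$ nodes of a graph. We study its completion by nuclear norm minimization when the graph Fourier coefficients have rank $r$ and some nodes are never observed. Sun, Yan, Donoho and Boyd stated a guarantee at average sampling rate $\mu(r/n)\log^2(Nn)$, where $\mu$ is a coherence, and found a phase transition numerically. We show that their statement needs further hypotheses on both the network and the sampling set. For random singular vectors, and sampling sets that do not confuse two graph frequencies, we prove exact recovery at the optimal rate $O(r/n)$. We then determine the phase transition for sampling whole nodes. When aliasing vanishes and $r/n\to\rho$, recovery succeeds above an explicit curve $M(\rho)\le 6\rho$ and fails below it. The curve is the same as for dense Gaussian measurements.

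## 1. Introduction

Frames of a medical scan, or feature matrices of the users of a social network, are matrices indexed by the nodes of a graph. A dropped frame or a new user leaves a node with no data. Its matrix can only be inferred from the other nodes.

Sun, Yan, Donoho and Boyd [29] proposed to minimize the sum of the nuclear norms of the graph Fourier coefficients. Their Theorem 1 asserts exact recovery for arbitrary node sampling probabilities whose average exceeds $C\mu(r/n)\log^2(Nn)$. Their experiments on random networks show an abrupt transition from failure to success, but they give no formula for it.

As an example of the difficulty, take a periodic image sequence in which only one frame is nonzero. If that frame has rank one, so does every Fourier coefficient. If that frame is also the missing one, all observations are zero. Incoherence of the individual coefficients is therefore insufficient.

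This paper makes three contributions. We identify two obstructions to the guarantee of [29] (Proposition 1). For random networks we prove a guarantee at rate $Cr/n$, with no logarithm, for deterministic sampling sets that may omit most nodes (Theorem 1). For sampling whole nodes we find the exact threshold and prove both sides of it (Theorem 2).

## 2. Related work

Candès and Recht [5] introduced the dual certificate and the random orthogonal model for matrix completion. They and Candès and Tao [6] expanded the certificate in a Neumann series, as we do for Theorem 1. After the work of Gross [15] and of Ding and Chen [11], the optimal rate $\mu r\log n/n$ for one incoherent matrix was obtained by Hariri [18] and by Yan et al. [32].

For tensors that have low rank after a Fourier or unitary transform, Zhang and Aeron [33] and Song, Ng and Zhang [28] state guarantees with one logarithmic factor. They sample entries uniformly, so they do not cover missing nodes. Scalar combinations of vectors from *known* subspaces are studied in [4]. We know of no earlier valid guarantee of optimal order, and no threshold formula, for the problem of [29] with missing nodes.

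The curve $M(\rho)$ is the known threshold for Gaussian measurements [1, 12]. Monajemi and Donoho [24] studied block diagonal measurements of sparse vectors. Universality of message passing for structured matrices is proved by graph expansions in [13, 14, 31]. Those results describe empirical averages of coordinates of fixed dimension. Here we need an exact certificate, with a spectral norm bound on every one of $N$ growing matrices.

We borrow several ideas. Lemma 2 refines the graph sum bound of Mingo and Speicher [23] and uses their method of writing the sum as a product of operators. Comparison with a smaller Gaussian model follows Bandeira and van Handel [2]. Our fixed point iteration is a form of orthogonal, or vector, approximate message passing [21, 26]. The principle that small contractions force semicircular behavior is from [19]. We also use Haagerup's inequality [16] and the polynomial method of [7, 8].

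## 3. Mathematical definitions

**Matrix network.** Let $\mathbb F$ be $\mathbb R$ or $\mathbb C$. A matrix network is a family $A(1),\dots,A(N)\in\mathbb F^{n\times n}$. For any family $X=(X_k)$ of $N$ matrices, put
$$\|X\|_{*,1}=\sum_k\|X_k\|_*,\qquad \|X\|_\infty=\max_k\|X_k\|,\qquad \langle X,Y\rangle=\operatorname{Re}\sum_k\operatorname{Tr}X_k^*Y_k .$$
The Euclidean norm is $\|\cdot\|_2$ and the operator norm is $\|\cdot\|$. An $N\times N$ matrix $B$ acts on families by $(BX)_k=\sum_lB_{kl}X_l$.

**Graph Fourier transform.** Let $U\in\mathbb F^{N\times N}$ be a unitary matrix whose rows are eigenvectors of the graph Laplacian. The transform of $A$ is $\hat A=UA$. The graph coherence is $\nu=\max_{k,i}|U_{ki}|$. Our proofs use only that $U$ is unitary.

## 4. Completion problem with missing matrices

We observe the entries of $A(i)$ in a set $\Omega(i)$, which may be empty. The *tube* of a position $(a,b)$ is $S_{ab}=\{i:(a,b)\in\Omega(i)\}$. In *node undersampling* all tubes equal one set $S$, so each matrix is either fully observed or missing. The program of [29] is
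$$\text{minimize } \|X\|_{*,1}\quad\text{subject to}\quad P_\Omega(U^*X)=P_\Omega(A).\tag{1}$$
We say that $A$ is *recovered* if $\hat A$ is the unique minimizer.

**Proposition 1.** *Take a cycle of even length $N\ge4$ with the discrete Fourier basis.*

*(a) If some node is unobserved, there is a network with $r=\mu=1$ that is not recovered.*

*(b) If exactly the even nodes are observed, no nonzero network is recovered.*

*Proof.* (a) Put the all-ones matrix at an unobserved node and zero elsewhere. Each $\hat A_k$ is a multiple of the all-ones matrix, so the coherence of [29, Definition 5.1] is $1$. The minimizer is zero.

(b) Rows $k$ and $k+N/2$ of $U$ agree on the even nodes. Remove a nonzero $\hat A_k$ and add it to $\hat A_{k+N/2}$. This preserves the data and does not increase the objective. ∎

For large $n$, each example contradicts [29, Theorem 1]. The proof there assumes that the rescaled sampling operator has mean equal to the identity, which fails for unequal rates.

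To exclude (a), we use the random orthogonal model:
$$\hat A_k=V_kD_kW_k^*,\qquad k=1,\dots,N.\tag{2}$$
The $V_k$ and $W_k$ are independent, uniformly distributed $n\times r$ matrices over $\mathbb F$ with orthonormal columns. The $D_k$ are arbitrary nonnegative diagonal matrices, which may depend on them. This includes the Gaussian factor model in the phase transition experiments of [29].

## 5. Exact recovery guarantee

To exclude (b), we measure how much the sampling mixes frequencies.

**Definition 5.1.** *For $w\in[0,1]^N$ with mean $\bar w$, the aliasing of $w$ is*
$$\theta(w)=\max_{k,l}\big|(U\operatorname{diag}(w)U^*-\bar wI)_{kl}\big|.$$
*For a node set $S$, put $\Pi_S=U\operatorname{diag}(1_S)U^*$, $p(S)=|S|/N$ and $\theta(S)=\theta(1_S)$.*

**Theorem 1.** *There are absolute constants $C,c>0$ with the following property. Let $\Omega$ be a fixed sampling set whose tubes all satisfy*
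$$p(S_{ab})\ge C\,\frac rn,\qquad \theta(S_{ab})\le\frac15\,p(S_{ab}).$$
*Then a network drawn from (2) is recovered with probability at least $1-CN\exp(-cn^{1/3})$.*

The order $r/n$ is optimal, because the networks (2) have $Nr(2n-r)$ degrees of freedom. If $\nu^2=1/N$, then $\theta(S)\le1-p(S)$. In that case any prescribed sixth of the nodes may be missing, at ranks up to a constant multiple of $n$.

**Corollary 1.** *Let $\Omega(1),\dots,\Omega(N)$ be independent of each other and of the network. Suppose each entry of node $i$ is observed with probability $p_i$, with arbitrary dependence within a node. Let $p$ be the mean of the $p_i$. If*
$$\theta(p_1,\dots,p_N)\le p/6,\qquad p\ge C\Big(\frac rn+\nu^2\log(2Nn)\Big),$$
*then recovery fails with probability at most $CN\exp(-cn^{1/3})+(2Nn)^{-10}$. For node undersampling, $2Nn$ may be replaced by $2N$ in both places.*

The corollary covers both sampling schemes of [29], by entries and by nodes. Equal probabilities have zero aliasing. If $\nu^2=O(1/N)$ and $Nr\ge n\log(2Nn)$, the required rate is $O(r/n)$.

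When $\nu^2=O(1/N)$, it follows that $O(rN/n+\log N)$ random nodes suffice. The second term cannot be dropped. On the hypercube, two Walsh characters agree on any given set of fewer than $\log_2N$ nodes, and the argument of Proposition 1(b) applies.

**Proof sketch.** The full proof is in Appendix B.

- We expand the least squares certificate in a Neumann series.
- Each moment of each term is a sum over bridgeless graphs. Among matrices with the norms of our sampling matrices, a constant matrix of size $L\approx 50/p$ maximizes every such sum.
- The moments are therefore dominated by those of a model with only $L$ frequencies. That model is controlled by two $n\times Lr$ Gaussian matrices, which are almost isometries when $Lr\ll n$.

## 6. Phase transition

For $0<\rho<1$ define
$$M(\rho)=\min_{\lambda\ge0}\Big\{2\rho-\rho^2+\rho\lambda^2+\frac{1-\rho}{\pi}\int_0^2\big(s\sqrt{1-\rho}-\lambda\big)_+^2\sqrt{4-s^2}\,ds\Big\}.$$
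We have $2\rho-\rho^2<M(\rho)\le6\rho-5\rho^2$, where the upper bound comes from $\lambda=2\sqrt{1-\rho}$.

**Theorem 2.** *Consider any sequence of graphs and node sets $S$, with networks drawn from (2). Suppose that $n\to\infty$, $N\le n^{O(1)}$, and*
$$r/n\to\rho\in(0,1),\qquad p(S)\to p\in(0,1),\qquad\theta(S)\to0 .$$

*(i) If $p>M(\rho)$, the network is recovered with probability tending to one.*

*(ii) If $p<M(\rho)$ and all $D_k$ are invertible, then with probability tending to one $\hat A$ is not a minimizer of (1).*

Suppose nodes are sampled independently with probabilities $p_i$ whose mean tends to $p$. By (6) below, the hypotheses on $S$ hold in probability if $\theta(p_1,\dots,p_N)\to0$ and $\nu^2\log(2N)\to0$. This includes uniform sampling of a chain with $N=2n$, the graph and proportions of the experiment in [29]. Under these conditions the threshold depends on the sampling only through its average rate.

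**Proof sketch.** The full proof is in Appendices C and D.

- We study polynomials built from the sign matrices $V_kW_k^*$ and from $\Pi_S$. In the limit, the centered projection turns their nonlinear parts into circular elements. We show that spectral norms obey this limit at all frequencies simultaneously.
- In the limit model, one contraction produces a certificate above $M(\rho)$ and a descent direction below it.
- We prove that sampling is stably injective on the tangent space whenever $p>2\rho-\rho^2$. This lets us correct the approximate certificate to an exact one.

## 7. Discussion

Sampling whole nodes applies one $|S|\times N$ matrix to all $n^2$ positions. Theorem 2 shows that, to first order, this costs nothing compared with dense Gaussian measurements. The aliasing $\theta$ can be computed before any data are collected.

Both theorems concern random singular vectors, and Proposition 1 shows that some restriction beyond incoherence is needed. For independent, uniformly sampled entries and small $N$, the term $\nu^2\log(2Nn)$ makes Corollary 1 weaker than the bounds in [18, 28]. We have not determined the exact threshold for partially observed nodes, or for aliasing that stays bounded away from zero.

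# Appendix

## A. Certificates and graph sums

Put $E_k=V_kW_k^*$, $P_k=E_kE_k^*$ and $Q_k=E_k^*E_k$. The tangent space $T$ is defined by
$$(P_{T^\perp}X)_k=(I-P_k)X_k(I-Q_k),\qquad P_T=I-P_{T^\perp}.$$
Let $\mathcal N$ be the null space of $P_\Omega U^*$. The first lemma is standard [5].

**Lemma 1.** *Suppose that $T\cap\mathcal N=\{0\}$ and that some $Y\perp\mathcal N$ satisfies $P_TY=E$ and $\|P_{T^\perp}Y\|_\infty<1$. Then $A$ is recovered.*

*Proof.* Let $0\ne\Delta\in\mathcal N$. The family $E+\operatorname{sgn}(P_{T^\perp}\Delta)$ is a subgradient at $\hat A$. So adding $\Delta$ increases the objective by at least
$$\langle E,\Delta\rangle+\|P_{T^\perp}\Delta\|_{*,1}.\tag{3}$$
This is positive, since $\langle E,\Delta\rangle=-\langle P_{T^\perp}Y,P_{T^\perp}\Delta\rangle$ and $P_{T^\perp}\Delta\ne0$. ∎

When all $D_k$ are invertible, (3) is exactly the directional derivative of the objective.

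Call a matrix *$L$-admissible* if its entries have modulus at most $1$, its rows and columns have Euclidean norm at most $\sqrt L$, and its operator norm is at most $L$. We will use Schur's inequality $\|B\circ B'\|\le\|B\|\max_lB'_{ll}$ for the entrywise product of positive semidefinite matrices.

**Lemma 2.** *Take a connected bridgeless multigraph with a root and $v$ other vertices. Let each edge $e=uu'$ carry an $L$-admissible $N\times N$ matrix $B^e$. Fix the label $l_u\in[N]$ of the root and sum over the labels of the other vertices. Then*
$$\Big|\sum_{l}\prod_{e=uu'}B^e_{l_ul_{u'}}\Big|\le L^v .$$

*Proof.* Admissibility is preserved by transposition and by multiplication with diagonal contractions. It is also preserved by entrywise products, since these have absolute row and column sums at most $L$.

We induct on the number of edges. The case $v=0$ is clear. A loop can be absorbed into an adjacent edge. At a cut vertex, split off a piece whose $v'$ other vertices do not include the root. By induction that piece sums to a vertex weight bounded by $L^{v'}$, which we absorb after dividing by $L^{v'}$. If $v=1$, there are at least two edges, and Cauchy–Schwarz gives the bound.

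We may now assume that the graph is 2-connected with $v\ge2$. Merge parallel edges. By the existence of $st$-numberings [20], we can number the vertices $0,\dots,v$ so that $0$ is the root, $0v$ is an edge, and each $0<i<v$ has both a smaller and a larger neighbor. Let $m(i)$ be the largest neighbor of such an $i$, and put $a_j=\#\{0<i<v:m(i)=j\}$. Then $\sum_{j=1}^va_j=v-1$.

We evaluate the sum in $v$ steps, keeping a vector indexed by the labels introduced and not yet summed. Step $j$ introduces $l_j$, multiplies by the edges from $j$ to smaller vertices, and sums out those $l_i$ with $m(i)=j$. The edge $0v$ is held back until the end.

If $a_j\ge1$, the edges to the vertices being summed form an operator $G$. The matrix $GG^*$ is an entrywise product of $a_j$ matrices of the form $BB^*$, so $\|G\|^2\le L^2L^{a_j-1}$. If $a_j=0$, introducing $l_j$ through one edge multiplies the Euclidean norm by at most $\sqrt L$. In both cases the remaining edges are pointwise multipliers bounded by $1$. Thus step $j$ has norm at most $L^{(a_j+1)/2}$.

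Summing $l_v$ against the edge $0v$ costs a further $\sqrt L$. The total exponent is $(v-1+v+1)/2=v$. ∎

## B. Exact recovery guarantee

**The certificate.** Let $p=\min_{a,b}p(S_{ab})$. Let $\mathcal C$ act on position $(a,b)$ of a family by the matrix
$$C^{ab}=\Pi_{S_{ab}}/p(S_{ab})-I .$$
Then $\mathcal C$ is self-adjoint, and $I+\mathcal C$ has kernel $\mathcal N$. Each $C^{ab}$ has entries at most $1/5$ and norm at most $1/p$. Expanding the diagonal of $(C^{ab})^2$ shows that its squared row norms are at most $2/p$. So $5C^{ab}$ is $L$-admissible for $L=\lceil50/p\rceil$. By the choice of the constant in Theorem 1, $Lr/n$ is as small as we wish.

We will show that $\mathcal K=P_T\mathcal CP_T$ has norm at most $1/2$. Then $T\cap\mathcal N=\{0\}$, and $Y=(I+\mathcal C)\sum_{j\ge0}(-\mathcal K)^jE$ satisfies $Y\perp\mathcal N$, $P_TY=E$ and
$$\|P_{T^\perp}Y\|_\infty\le\sum_{j\ge0}\|Z^j\|_\infty,\qquad Z^j=\mathcal C(P_T\mathcal C)^jE .$$

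**Gaussian polynomials.** Write $V_k=G_k(G_k^*G_k)^{-1/2}$, where $G_k$ has independent Gaussian entries of variance $1/n$. Put $J=q=\lfloor c_0n^{1/3}\rfloor$ for a small constant $c_0$, and define
$$\tilde V_k=G_k\sum_{i<J}\binom{-1/2}{i}(G_k^*G_k-I)^i,\qquad V_k^+=G_k\sum_{i<J}(G_k^*G_k-I)^i .$$
Define $\tilde W_k$ and $W_k^+$ likewise from independent Gaussians. At each index put $\tilde E=\tilde V\tilde W^*$, $\tilde P=\tilde V\tilde V^*$ and $\tilde Q=\tilde W\tilde W^*$, and define $E^+,P^+,Q^+$ in the same way. Set
$$\tilde{\mathcal L}X=\tilde PX+X\tilde Q,\qquad \tilde P_TX=\tilde{\mathcal L}X-\tilde PX\tilde Q,\qquad\tilde Z^j=\mathcal C(\tilde P_T\mathcal C)^j\tilde E .$$

The comparison model uses $L$ independent copies and acts on single matrices:
$$\mathcal L^+y=\sum_{l\le L}(P_l^+y+yQ_l^+),\qquad\mathcal Sy=\mathcal L^+y+\sum_{l\le L}P_l^+yQ_l^+,\qquad Z^{+}_j=5^{-j-1}\mathcal S^j\sum_{l\le L}E_l^+ .$$
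We claim that
$$\mathbb E\operatorname{Tr}|\tilde Z_k^j|^{2q}\le\mathbb E\operatorname{Tr}|Z^+_j|^{2q},\qquad\mathbb E\operatorname{Tr}(\tilde{\mathcal L}\mathcal C)^{2q}\le N\,\mathbb E\operatorname{Tr}(\mathcal L^+/5)^{2q}.\tag{4}$$

Expand the first trace in matrix entries and apply Wick's formula. Subtracting $I$ from $G_l^*G_l$ removes exactly the pairings that join these two factors. Each remaining pairing contributes a nonnegative weight depending on the matrix indices, and it forces paired factors to have the same frequency label.

Fix the matrix indices and the pairing. Before the identifications, the frequency labels sit on $2q$ paths starting at a root labeled $k$. The edges carry matrices $C^{ab}$ or their conjugates. The far end of a path carries an odd number of Gaussian factors, and every other vertex carries an even number. After the identifications, every degree is therefore even, and the graph is connected and bridgeless.

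By Lemma 2, the sum over labels has modulus at most $5^{-2q(j+1)}L^v$. This is its value when the labels range over $[L]$ and every edge entry is $1/5$. Finally, replace all signs and binomial coefficients, which have modulus at most $1$, by $1$. The result is the Wick expansion of the right side of the first inequality in (4).

The second inequality is proved in the same way, starting from a cycle. We choose one vertex as the root and sum its label, which gives the factor $N$.

**The comparison model.** Let $\mathbf V=[V_1^+,\dots,V_L^+]$, define $\mathbf W$ and $\mathbf G$ similarly, and put $\gamma=\max(1,\|\mathbf V\|,\|\mathbf W\|)$. Then
$$\|\mathcal L^+\|\le2\gamma^2,\qquad\|Z_j^+\|\le\tfrac15(\tfrac35)^j\gamma^{4j+2}.\tag{5}$$
Here we used that $\sum_lP_l^+yQ_l^+=\mathbf VB\mathbf W^*$, where $B$ is the block diagonal part of $\mathbf V^*y\mathbf W$.

With $\xi=\|\mathbf G^*\mathbf G-I\|$, we have $\|\mathbf V\|\le1+2\sum_{i=1}^J\xi^i$. The Gaussian covariance bound [30, Theorem 4.6.1] gives $\|\xi\|_{L^s}\le C\sqrt{(Lr+s)/n}$ for $Lr+s\le n$. We can therefore arrange that $\|\xi\|_{L^{8qJ^2}}\le10^{-3}$, and hence that $\|\gamma\|_{L^{8qJ}}\le1.01$.

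**Conclusion.** The operator $\tilde{\mathcal L}$ is positive semidefinite. By (4), (5) and Markov's inequality, outside an event of probability $N(Jn+n^2)1.1^{-2q}$ we have
$$\|\tilde{\mathcal L}^{1/2}\mathcal C\tilde{\mathcal L}^{1/2}\|\le0.45,\qquad\|\tilde Z^j\|_\infty\le0.23\cdot0.63^j\quad(j<J).$$
We may assume that $n$ is large and that $N\le\exp(cn^{1/3})$ with $c\ll c_0$, since otherwise the theorem is vacuous.

Outside a further event of probability $CNe^{-cn}$, all $2N$ Gaussian Gram matrices are within $1/2$ of $I$. Then $\tilde V_k=V_k(I+O(2^{-J}))$, and likewise for $\tilde W_k$. It follows that $P_T\preceq(1+O(2^{-J}))\tilde{\mathcal L}$, so $\|\mathcal K\|\le1/2$.

Also $\tilde P_T=P_T\tilde P_TP_T=P_T+O(2^{-J})$ and $\tilde E\in T$. Thus $Z^j=\mathcal C\mathcal K^jE$ and $\tilde Z^j=\mathcal C(\tilde P_T\mathcal K)^j\tilde E$. Telescoping, and using $p\ge1/n$, gives
$$\sum_{j<J}\|Z^j-\tilde Z^j\|_2+\sum_{j\ge J}\|Z^j\|_2\le Cp^{-1}\sqrt{Nr}\,2^{-J}\le0.1 .$$
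Hence $\|P_{T^\perp}Y\|_\infty<0.73$, and Lemma 1 proves Theorem 1. ∎

**Proof of Corollary 1.** Each entry of $\Pi_{S_{ab}}$ is a sum of independent terms of modulus at most $\nu^2$. Its variance is at most $\nu^2\sum_ip_i|U_{ki}|^2\le2\nu^2p$. Bernstein's inequality gives
$$\mathbb P\Big(\max_{k,l}|(\Pi_{S_{ab}}-\mathbb E\Pi_{S_{ab}})_{kl}|>u\Big)\le4N^2\exp\Big(-\frac{cu^2}{\nu^2(p+u)}\Big).\tag{6}$$
Take $u=p/100$. Since $p(S_{ab})=N^{-1}\operatorname{Tr}\Pi_{S_{ab}}$, outside this event we have $p(S_{ab})\ge0.99p$ and $\theta(S_{ab})\le p/6+p/50\le p(S_{ab})/5$. A union bound over the distinct tubes finishes the proof. ∎

## C. The limit model

From now on we assume the hypotheses of Theorem 2. Constants do not depend on the term of the sequence. Put $\Pi=\Pi_S$ and
$$\delta=2\rho-\rho^2,\qquad\beta=\sqrt{\frac{1-p}p},\qquad H=\frac{\Pi-pI}{\sqrt{p(1-p)}} .$$
The matrix $H$ is Hermitian and bounded, and its entries tend uniformly to zero. It satisfies $H^2=I+\kappa H$ for a constant $\kappa$. Moreover,
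$$\Pi/p=I+\beta H,\qquad(I-\Pi)/(1-p)=I-\beta^{-1}H .$$

We may assume that $r$ is even. For (i), append a zero singular value if necessary. For (ii), delete a singular value. This only enlarges the subdifferential, so a direction with negative derivative for the smaller rank also has negative derivative for the original network.

We use basic free probability [25] and the following results.

- **(F1)** On a product of copies of $SO(m)$ or $U(m)$, $m\ge3$, with the Euclidean metric, a $K$-Lipschitz function deviates from its mean by more than $u$ with probability at most $2e^{-cmu^2/K^2}$ [22, Theorem 5.17].
- **(F2)** The expectation of a product of at most $\ell\le m$ entries, or conjugate entries, of independent Haar matrices in $O(m)$ or $U(m)$ is a combination of products of Kronecker deltas. The coefficients are rational in $m$, with denominators dividing $\prod_{|i|\le\ell}(m+i)^\ell$. Such Haar matrices and a deterministic projection of convergent normalized rank are asymptotically free [9, 10].
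- **(F3)** Independent normalized real or complex Ginibre matrices converge *strongly* to free circular elements. That is, traces and norms of all fixed $*$-polynomials with matrix coefficients converge [17, 27].
- **(F4)** For independent GOE or GUE matrices of equal size, $(G_k\otimes I,I\otimes G'_k)_{k\le N}$ converges strongly, for fixed $N$, to $(s_k\otimes1,1\otimes s_k)_{k\le N}$. Here the $s_k$ are free semicircular elements and the tensor product is minimal. See [3] for GUE. Both cases follow from [8, Corollary 1.2] and exactness of the algebra of the $s_k$.

**Construction.** In a von Neumann algebra with faithful trace $\tau$, let $e=udv^*$. Here $u,v$ are Haar unitaries, $d$ is a projection of trace $\rho$, and the three are $*$-free. Let $c_1,c_2,\dots$ be standard circular elements, $*$-free from each other and from $e$. Write $\langle x,y\rangle=\operatorname{Re}\tau(x^*y)$. Let $\mathcal V$ be the real span of the alternating words
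$$x_1x_2^*x_3\cdots x_{2m+1},\qquad x_i\in\{e,c_1,c_2,\dots\}.$$

The four *letters* are $e$, $e^*$, $ee^*-\rho$ and $e^*e-\rho$, each scaled to unit $L^2$ norm. Their *types* are $(1,2)$, $(2,1)$, $(1,1)$ and $(2,2)$. The *symbols* are the letters, the $c_j$ of type $(1,2)$, and the $c_j^*$ of type $(2,1)$. A *string* is a sequence of symbols whose types match as in matrix multiplication, with no two letters adjacent. Its Wick product is defined by $W(\emptyset)=1$, $W(x_1)=x_1$ and
$$W(x_1x_2\cdots x_m)=x_1W(x_2\cdots x_m)-\tau(x_1x_2)W(x_3\cdots x_m).\tag{7}$$
By freeness these products are orthonormal. Those of type $(1,2)$ form a basis of $\mathcal V$. Expanding a word in this basis uses only the relation $ee^*e=e$ and its adjoint.

Let $\mathcal Z$ be the real span of the $c_j$. Each unit vector of its $L^2$ closure is standard circular and free from $e$, so
$$\|z\|=2\|z\|_2\qquad(z\in\overline{\mathcal Z}).\tag{8}$$
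Let $\mathcal W$ be the span of the other basis elements. List them as $f_1,f_2,\dots$ so that $f_j$ involves only $c_i$ with $i<j$. To do so, fix any enumeration and always take the first eligible unused element. In particular, $f_1$ is the letter $e$. Define an isometry $h:\mathcal W\to\mathcal Z$ by $hf_j=c_j$.

Given a family $E$ of $N$ partial isometries, define a family $x[E]$ for each $x\in\mathcal V$. Set $e[E]=E$ and, recursively, $c_j[E]=Hf_j[E]$, and take products index by index. Then
$$(hw)[E]=H\,w[E]\qquad(w\in\mathcal W).\tag{9}$$
The map $P_{T^\perp}x=(1-ee^*)x(1-e^*e)$ preserves $\mathcal V$ and commutes with this substitution.

**Proposition 2.** *Let $x\in\mathcal V$ and $X=x[E]$, where $E_k=V_kW_k^*$. Then $\|X\|_\infty\le\|x\|+o_P(1)$. For every continuous $\phi$,*
$$\frac1{Nn}\sum_k\operatorname{Tr}\phi(X_k^*X_k)\to\tau\phi(x^*x)\quad\text{in probability.}$$

We prove this first for free partial isometries and then transfer it to matrices.

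**Lemma 3.** *Let $\mathbf e=(e_1,\dots,e_N)$ be $*$-free copies of $e$, with $\rho$ replaced by $r/n$. For $x,y\in\mathcal V$, uniformly in $k$,*
$$\tau(x[\mathbf e]_k^*\,y[\mathbf e]_k)\to\tau(x^*y),\qquad\|x[\mathbf e]_k\|\le\|x\|+o(1).$$

*Proof. Step 1: up to $o(1)$, the trace is a bounded quantity independent of $k$.* Expand the trace as a finite combination of sums over labeled trees. The root has label $k$, and each use of $H$ creates a child. Direct an edge from $l$ to $l'$ when it carries $H_{ll'}=\overline{H_{l'l}}$. Since the words alternate, indegree minus outdegree at a vertex equals its number of factors $e_l$ minus its number of factors $e_l^*$.

Apply the free moment-cumulant formula. Each block of a partition identifies the vertices that it meets. Its cumulant is bounded. It vanishes unless the block has equally many factors $e$ and $e^*$, because the law of $e$ is invariant under scalar phases. The resulting graphs are connected, with equal indegree and outdegree at every vertex. In particular they are bridgeless.

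Sum out each nonroot vertex of degree two using $H^2=I+\kappa H$, where $I$ identifies the two neighbors. This preserves the properties just stated. We end with graphs of two kinds. The first is a single vertex without edges, which has value $1$. The second has $v$ nonroot vertices, all of degree at least four, and $m\ge2v+1$ edges.

Let $\varepsilon=\max|H_{kl}|$. The matrix $H/\varepsilon$ is $(\|H\|/\varepsilon)^2$-admissible. So Lemma 2 bounds a graph of the second kind by $\|H\|^{2v}\varepsilon^{m-2v}=o(1)$.

*Step 2: multiplication of words.* Consider words in the letters of $e_1,\dots,e_N$ with matching types, and let $\mathcal F$ be the Hilbert space having these words as an orthonormal basis. A word is *reduced* if adjacent letters have different indices. The products along reduced words are orthonormal in $L^2(\tau)$, and we identify them with the corresponding vectors of $\mathcal F$.

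Let $s,s'$ be combinations of reduced words of matching types, with $s$ of length $m$. For two letters $a,b$ of the same index and matching types, $ab$ equals $\tau(ab)$ plus a bounded multiple of a letter. Hence $ss'$ is a sum of at most $2m+1$ terms. Each term contracts the last $i$ letters of $s$ with the first $i$ letters of $s'$. It then either concatenates the remainders, keeping only reduced words, or fuses the next two letters when their indices agree.

By Cauchy–Schwarz, each term has norm at most $C\|s\|_2\|s'\|_2$. Applying this to powers of $s^*s$ and summing over lengths gives Haagerup's inequality: for $s$ of a fixed type and length at most $m$,
$$\|s\|\le C(m+1)^{3/2}\|s\|_2 .\tag{10}$$

A *cut* of a vector of length $m$ is its coefficient matrix, with rows indexed by the first $i$ letters and columns by the rest, where $0<i<m$. Call a bounded sequence of vectors of fixed length *diffuse* if its coefficients, and the operator norms of all its cuts, tend uniformly to zero. For diffuse $s$ and bounded $s'$,
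$$ss'=s\otimes s'+s\lrcorner s'+o(1)\quad\text{in }\mathcal F,\tag{11}$$
where $s\lrcorner s'$ contracts all of $s$ with the beginning of $s'$.

Indeed, a partial contraction applies a cut of $s$. A fusion is an orthogonal sum, over the common index, of maps given by boundedly many submatrices of cuts (by coefficients, if $m=1$). Finally, $s$ has mass $o(1)$ on words with any prescribed last index, so the nonreduced part of $s\otimes s'$ is $o(1)$.

*Step 3: model vectors.* We define $t_k(\mathbf x)\in\mathcal F$ for each string $\mathbf x$. A letter is sent to its copy with index $k$. A string is sent to the tensor product of the vectors of its symbols. Regarding $f_j$ as a string, put
$$t_k(c_j)=\sum_lH_{kl}\,t_l(f_j),\qquad t_k(c_j^*)=t_k(c_j)^* .$$
Each of these vectors has a fixed length. For nonempty $\mathbf x$,
$$\Big\|\sum_l\alpha_lt_l(\mathbf x)\Big\|_2\le C_{\mathbf x}\|\alpha\|_2 .\tag{12}$$
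This holds for letters, is preserved by $H$, and passes to tensor products by Schur's inequality.

We claim that $t_k(c_j)$ is diffuse, uniformly in $k$. For $j=1$ its coefficients are entries of $H$. For $j>1$ the string $f_j$ has at least two symbols, and a cut of $t_k(c_j)$ has the form
$$\sum_lH_{kl}\,a_l\otimes B_l\otimes b_l^{\mathsf T}.$$
Here $a_l$ and $b_l$ come from the symbols wholly to the left and wholly to the right of the cut. The matrix $B_l$ is a cut of the symbol that is split, or $1$ if none is split.

If both $a_l$ and $b_l$ are present, (12) bounds the norm by $C\max_l|H_{kl}|\|B_l\|=o(1)$. If one is absent, (12) bounds it by $C(\sum_l|H_{kl}|^2\|B_l\|^2)^{1/2}$. This is $o(1)$ by induction on $j$.

*Step 4: identification.* Write $a_k\approx b_k$ if $N^{-1}\sum_k\|a_k-b_k\|_2^2\to0$. All quantities below are uniformly bounded, by Step 1, (10) and (12). So this means uniform convergence outside $o(N)$ indices. We prove by induction on $j$ that strings involving only letters and $c_1,\dots,c_j$, with their adjoints, satisfy
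$$W(\mathbf x)[\mathbf e]_k\approx t_k(\mathbf x),\qquad(t_k(\mathbf x),t_k(\mathbf y))\approx1_{\mathbf x=\mathbf y}.\tag{13}$$
Here $(\cdot,\cdot)$ is the complex inner product of $\mathcal F$. The case $j=0$ follows from $r/n\to\rho$.

Assume (13) for $j-1$. Since $H$ is bounded, $c_j[\mathbf e]_k\approx t_k(c_j)$. For $i\le j$, the identity $H^2=I+\kappa H$ gives
$$\sum_k(t_k(c_i),t_k(c_j))=\sum_k(t_k(f_i),t_k(f_j))+\kappa\sum_k(t_k(c_i),t_k(f_j)).$$
Each term of the last sum is $o(1)$, because $t_k(c_i)$ is diffuse while $t_k(f_j)$ is a letter or a proper tensor product. So the left side, divided by $N$, tends to $1_{i=j}$. By Step 1, $(t_k(c_i),t_k(c_j))\approx1_{i=j}$. Together with diffuseness, this proves the second relation in (13) for single symbols.

For longer strings, compare the first symbols. If their vectors have equal lengths, the inner product factors. Otherwise the longer vector is diffuse, and the inner product is $o(1)$.

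The first relation follows by induction on the number of symbols. If $x_1$ is a letter, then $t_k(x_2)$ is diffuse and has mass $o(1)$ on words beginning with index $k$. Multiplication by $x_1$ is therefore concatenation up to $o(1)$. If $x_1$ is circular, use (10) and (11). The same comparison of lengths gives
$$t_k(x_1)\lrcorner t_k(x_2x_3\cdots)\approx\tau(x_1x_2)\,t_k(x_3\cdots),$$
which is the term subtracted in (7). This proves (13).

By (13), the traces in the lemma converge on average over $k$. By Step 1 they converge uniformly. Finally, with $X=x[\mathbf e]_k$, (10) gives for each fixed $q\ge1$
$$\|X\|^{2q+1}\le C_xq^{3/2}\|X(X^*X)^q\|_2\le C_xq^{3/2}\big(\|x\|^{2q+1}+o(1)\big).$$
Take the limit along the sequence, and then let $q\to\infty$. ∎

In the next two lemmas we keep $N$ and $\Pi$ but allow other dimensions $(n',r')$. We require that $r'\ge4$ be even and that $\rho/2\le r'/n'\le1$.

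**Lemma 4.** *For each $x\in\mathcal V$ there is a constant $K$ with the following properties. Outside an event of probability $KNe^{-n'}$, the family $x[E]$ equals a fixed odd function of $E$ that is $K$-Lipschitz for $\|\cdot\|_2$. If $\mathcal B$ is a linear contraction for $\|\cdot\|_2$ depending only on the $P_k$ and $Q_k$, then*
$$\mathbb P(\|\mathcal B\,x[E]\|_\infty>K)\le KNe^{-n'} .$$

*Proof.* Let $F$ be odd and Lipschitz. Replace $V_k$ by $V_kO_k$, with independent Haar matrices $O_k\in SO(r')$, and condition on the $V_k$ and $W_k$. This fixes $\mathcal B$. For unit vectors $u,v$, the function $\operatorname{Re}u^*(\mathcal BF)_kv$ is Lipschitz in $(O_l)$. It has mean zero because $-I\in SO(r')$. Now (F1) and a union bound over $1/4$-nets give the tail bound for $\mathcal BF$.

The family $x[E]$ is built from $E$ by linear combinations, applications of $H$, and products $XY^*Z$. The first two operations preserve odd Lipschitz functions. Before each product, truncate the singular values of the factors at the bounds just obtained with $\mathcal B=I$. Truncation is odd and 1-Lipschitz, and it changes nothing outside the exceptional events. The truncated product is odd and Lipschitz, so induction applies. ∎

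The next lemma adapts the polynomial method of [7] and the concentration argument of [8]. We give the proof because we need bounds that are uniform in $N$. Write $\operatorname{tr}$ for the normalized trace.

**Lemma 5.** *Let $\mathcal X$ be $x[E]_k^*x[E]_k$ or $(I-\Pi)P_T(I-\Pi)$. For a term of the sequence, let $\mathcal X^{(m)}$ be the same operator in dimensions $(mn,mr)$. Suppose that $\|\mathcal X^{(m)}\|\le b+o_P(1)$ as $m\to\infty$. Then for all fixed $\varepsilon>0$ and $J$,*
$$\mathbb P(\|\mathcal X\|>b+\varepsilon)=O(n^{-J}).$$
*For each fixed polynomial $\phi$, we also have $\mathbb E\operatorname{tr}\phi(\mathcal X)=\lim_m\mathbb E\operatorname{tr}\phi(\mathcal X^{(m)})+o(1)$. Both estimates are uniform in $k$ and $b$.*

*Proof.* By Lemma 4 there is $K$ such that $\mathbb P(\|\mathcal X\|>K)\le KNe^{-n'}$ in dimensions $(n',r')$. Enlarging $K$, we also have $\|\mathcal X\|\le(2N)^K$ always. Let $T_q$ be the Chebyshev polynomial of degree $q\ge1$, and put
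$$\Phi_q(1/n',r'/n')=\mathbb E\operatorname{tr}T_q(\mathcal X/K).$$
The two bounds give $|\Phi_q|\le2$ for $n'\ge n_q:=\lceil Cq^4\log(2N)\rceil$.

Apply (F2) with $\ell=O(q)$, and put $g(s)=\prod_{i=1}^\ell(1-i^2s^2)^\ell$. Then $g(s)\Phi_q(s,y)$ is a polynomial of degree $O(q^2)$ in $s$ and $O(q)$ in $y$. There are no negative powers of $s$, because $\Phi_q$ stays bounded as $n'\to\infty$ for each rational $y$.

Markov's inequality for polynomials says that $\|P'\|_I\le2(\deg P)^2\|P\|_I/|I|$ on an interval $I$. It implies that a bound on a grid of mesh at most $|I|/(4(\deg P)^2)$ extends to $I$ at the cost of a factor $2$. Apply this first in $y\in[\rho/2,1]$ and then in $s\in[0,1/n_q]$. We obtain $|g\Phi_q|\le8$ on this rectangle.

The function $1/g$ is analytic and bounded for $|s|\le c\ell^{-2}$. Repeated use of Markov's inequality therefore gives
$$|\partial_s^j\Phi_q(s,r/n)|\le C_j\big(q^8\log(2N)\big)^j\qquad(0\le s\le1/n_q).\tag{14}$$
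The case $j=1$ proves the statement about $\phi$.

Let $\chi$ be a translate of a fixed smooth step function, equal to $0$ below $b+\varepsilon/2$ and to $1$ above $b+\varepsilon$. Its Chebyshev coefficients $a_q$ on $[-K,K]$ decay faster than any power of $q$, uniformly in $b$. For $n'=mn$, truncate the expansion at $q\le(n')^{1/5}$. For these $q$ we have $n'\ge n_q$, and the event $\|\mathcal X^{(m)}\|>K$ contributes an exponentially small amount. Taylor's theorem and (14) give
$$\mathbb E\big[\operatorname{tr}\chi(\mathcal X^{(m)});\ \|\mathcal X^{(m)}\|\le K\big]=\sum_{j<J}\frac{\alpha_j}{(mn)^j}+O_J\Big(\Big(\frac{\log(2N)}{mn}\Big)^J\Big),$$
where $\alpha_j=\sum_{q\ge0}a_q\partial_s^j\Phi_q(0,r/n)/j!$ does not depend on $m$.

For a fixed term of the sequence, $\|\mathcal X^{(m)}\|$ is a Lipschitz function of Haar matrices in $SO(mn)$ or $U(mn)$, with a constant independent of $m$. By the hypothesis and (F1), the left side decays exponentially in $m$. Hence every $\alpha_j$ is zero.

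Now take $m=1$. Since $\mathcal X$ has dimension at most $Nn^2$,
$$\mathbb P(\|\mathcal X\|>b+\varepsilon)\le KNe^{-n}+C_JNn^2\big(\log(2N)/n\big)^J .$$
This suffices, because $J$ is arbitrary and $N\le n^{O(1)}$. ∎

**Proof of Proposition 2.** In dimensions $(mn,mr)$, write $V_k=G(G^*G)^{-1/2}$, where $G$ is an $n\times r$ array of $m\times m$ Ginibre blocks. Do the same for $W_k$. Since $r<n$, the spectrum of $G^*G$ stays away from zero. By (F3) and functional calculus, $E$ converges strongly as $m\to\infty$. By (F2), its limit is $\mathbf e$.

Lemmas 3 and 5, with a union bound over $k$, now give the norm bound. They also give convergence of the expected traces for polynomial $\phi$.

Replace $X$ by the Lipschitz function of Lemma 4, with singular values truncated at $K$. This changes the expected traces by $o(1)$. The normalized trace is then $O((Nn)^{-1/2})$-Lipschitz, so it concentrates by (F1). Uniform approximation extends the result to continuous $\phi$. ∎

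## D. Phase transition

**Lemma 6.** *If $p>\delta$, there is $\eta>0$ such that $P_T\Pi P_T\succeq\eta P_T$ with probability tending to one.*

*Proof.* Choose $\rho'>\rho$ and $p'<p$ with $\delta':=2\rho'-\rho'^2<p'$. We bound $\mathcal X=(I-\Pi)P_T(I-\Pi)$ using Lemma 5. Fix a term of the sequence with $r/n<\rho'$ and $p(S)-2\theta(S)\ge p'$.

In dimensions $(mn,mr)$, realize $P_k$ and $Q_k^{\mathsf T}$ as top spectral projections of independent GOE or GUE matrices $G_k$ and $G_k'$. Choose a continuous $f$ with values in $[0,1]$. Let it equal $1$ on an upper half-line of semicircle mass greater than $r/n$, and $0$ outside the upper half-line of mass $\rho'$. With probability tending to one as $m\to\infty$,
$$P_{T^\perp}\succeq\bigoplus_k(I-f(G_k))\otimes(I-f(G'_k)).$$
By (F4), $\|\mathcal X^{(m)}\|$ is asymptotically at most $\|(I-\Pi)(I-\Gamma)(I-\Pi)\|$. Here $\Gamma=\bigoplus_k\pi_k\otimes\pi_k$, and the $\pi_k$ are free projections of trace $1-\rho'$.

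Use the free product representation. Its orthonormal basis consists of the words over $[N]$ without equal neighbors. The projection $\pi_k$ has range spanned by the vectors $\sqrt{1-\rho'}\,w+\sqrt{\rho'}\,kw$, where $w$ does not begin with $k$. Thus $\Gamma$ acts on a space with basis $(k,w,w')$.

Let $R$ project onto the basis vectors for which neither $w$ nor $w'$ begins with $k$. The operator $\Gamma$ is a direct sum of rank one projections on four-dimensional blocks. Each block contains one basis vector from the range of $R$, whose overlap with the projecting vector is $1-\rho'=\sqrt{1-\delta'}$. Therefore
$$\|\Gamma x\|\ge\sqrt{1-\delta'}\,\|Rx\|-\sqrt{\delta'}\,\|(I-R)x\| .$$

Let $\Pi x=0$. For each $(w,w')$, the vector $x(\cdot,w,w')$ lies in $\ker\Pi$, and $I-R$ retains at most two of its coordinates. Principal submatrices of $I-\Pi$ of size at most two have norm at most $1-p'$. Hence $\|(I-R)x\|^2\le(1-p')\|x\|^2$, and
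$$\|\Gamma x\|\ge\Big(\sqrt{(1-\delta')p'}-\sqrt{\delta'(1-p')}\Big)\|x\| .$$
The constant is positive because $p'>\delta'$. Lemma 5 now gives $\|P_T(I-\Pi)\|^2\le1-\eta$ with probability tending to one. ∎

**The fixed point.** Fix $0<a\le1$. For $\lambda>0$, let $\psi$ be the metric projection in $L^2(\tau)$ onto the convex set
$$\{\lambda e+y:\ y=P_{T^\perp}y,\ \|y\|\le a\lambda\}.$$
Thus $\psi(z)$ is $\lambda e$ plus the element $P_{T^\perp}z$ with its singular values truncated at $a\lambda$. Put $\varphi(z)=z-\psi(z)$.

For a unit vector $z\in\overline{\mathcal Z}$, freeness gives $\|P_Tz\|_2^2=\delta$ and $\langle e,z\rangle=0$. Hence
$$J_a(\lambda):=\|\varphi(z)\|_2^2=\delta+\rho\lambda^2+\tau\big((|P_{T^\perp}z|-a\lambda)_+^2\big),\qquad\langle\psi(z),\varphi(z)\rangle=-\tfrac\lambda2J_a'(\lambda).$$
These quantities do not depend on $z$. The function $J_a$ is strictly convex with $J_a'(0)<0$, so it attains its minimum $M_a$ at some $\lambda_*>0$. The quarter circle law gives $M_1=M(\rho)$, and $M_a\to M_1$ as $a\to1$.

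**Lemma 7.** *If $p\ne M_a$, there are $\lambda>\lambda_*$ and a unit vector $z\in\overline{\mathcal Z}$ such that the following holds.*

*(i) If $p>M_a$, then $\psi(z)$ is an operator norm limit of elements $w+\beta hw$ with $w\in\mathcal W$.*

*(ii) If $p<M_a$, then $\varphi(z)$ is an operator norm limit of elements $w-\beta^{-1}hw$ with $w\in\mathcal W$.*

*Proof.* Let $F=\psi$ in case (i) and $F=\varphi$ in case (ii). Put $b=\langle z,F(z)\rangle\in(0,1]$ and $\alpha=b^2/\|F(z)\|_2^2$. At $\lambda_*$ the vectors $\psi(z)$ and $\varphi(z)$ are orthogonal. So there $\alpha$ equals $1-M_a$ in case (i) and $M_a$ in case (ii). As $\lambda\to\infty$, $\alpha$ tends to zero. Choose $\lambda>\lambda_*$ with $\alpha=1-p$ in case (i) and $\alpha=p$ in case (ii).

Put $w(z)=F(z)-bz$ and $\sigma^2=\|w(z)\|_2^2=\|F(z)\|_2^2-b^2$. An element of $\overline{\mathcal Z}$ orthogonal to $z$ is centered and free from $(e,z)$. Hence $w(z)\perp\overline{\mathcal Z}$.

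Truncation of singular values has the form $y\mapsto y\,\phi(y^*y)$ with $\phi$ continuous. So $w(z)$ is a norm limit of elements of $\mathcal V$. By (8), it is a norm limit of elements of $\mathcal W$.

A projection onto a convex set and its complement are both firmly nonexpansive. For unit vectors $z,z'\in\overline{\mathcal Z}$ this gives
$$\|F(z)-F(z')\|_2^2\le\langle F(z)-F(z'),z-z'\rangle=b\|z-z'\|_2^2 .$$
Therefore $\|w(z)-w(z')\|_2^2\le(b-b^2)\|z-z'\|_2^2$. Since $\lambda>\lambda_*$, we have $\langle\psi(z),\varphi(z)\rangle<0$. This says that $b<\|F(z)\|_2^2$, so $b-b^2<\sigma^2$.

Each of the two maps $z\mapsto\pm hw(z)/\sigma$ is thus a strict contraction of the unit sphere of $\overline{\mathcal Z}$. At its fixed point,
$$F(z)=w(z)\pm\frac b\sigma\,hw(z),\qquad\frac b\sigma=\sqrt{\frac\alpha{1-\alpha}} .$$
Take the plus sign in case (i) and the minus sign in case (ii). By (8), $h$ is continuous in operator norm, which finishes the proof. ∎

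**Proof of Theorem 2(ii).** Take $a=1$ in Lemma 7. The functional $x\mapsto\langle e,x\rangle+\tau|P_{T^\perp}x|$ is continuous. At $\varphi(z)$ it equals $\langle\psi(z),\varphi(z)\rangle/\lambda<0$. So it is negative at some $x=w-\beta^{-1}hw$ with $w\in\mathcal W$.

By (9), $\Delta=x[E]=(I-\Pi)w[E]/(1-p)$ lies in $\mathcal N$. By Proposition 2 and polarization, the directional derivative (3), divided by $Nn$, converges in probability to that negative value. ∎

**Proof of Theorem 2(i).** Choose $a<1$ with $p>M_a$, and fix a small $\varepsilon>0$. Lemma 7, after division by $\lambda$, gives $y=w+\beta hw$ with $w\in\mathcal W$ such that
$$\|e-P_Ty\|\le\varepsilon,\qquad\|P_{T^\perp}y\|\le a+\varepsilon .$$
The family $y[E]=\Pi w[E]/p$ is orthogonal to $\mathcal N$. It remains to remove the residual $u=e-P_Ty$. Below, $C$ does not depend on $\varepsilon$.

*The correction in the limit model.* Let $\mathcal D=(\delta I-P_T)/(1-\delta)$, so that $P_T\mathcal D=-P_T$. For $z,z'\in\mathcal Z$, freeness gives $\langle z',P_Tz\rangle=\delta\langle z',z\rangle$. Hence
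$$\mathcal D\mathcal Z\subset\mathcal W,\qquad\|\mathcal Dz\|_2^2=\frac\delta{1-\delta}\|z\|_2^2 .$$
Write $u=u_{\mathcal W}+u_{\mathcal Z}$ and put $w_0=u_{\mathcal W}-\mathcal Du_{\mathcal Z}\in\mathcal W$. Then $P_Tw_0=u$, and $\|w_0\|\le C\varepsilon$ by (8).

Define $w_{i+1}=\beta\mathcal Dhw_i\in\mathcal W$. Then $\|w_{i+1}\|_2=\omega\|w_i\|_2$, where
$$\omega^2=\frac{\delta(1-p)}{p(1-\delta)}<1 .$$
By (8), both $\|hw_i\|$ and $\|w_{i+1}\|$ are at most $C\|w_i\|_2$. Consequently
$$\sum_{i\ge0}\|w_i+\beta hw_i\|\le C\varepsilon .\tag{15}$$
With $\mathcal G=\beta\mathcal DH$ acting on families, (9) gives $w_i[E]=\mathcal G^iw_0[E]$.

*Stability in finite dimensions.* Work on the event of Lemma 6, where $T\cap\mathcal N=\{0\}$. The two projections $P_T$ and $\Pi$ split the space orthogonally into invariant blocks of dimension at most two.

On a one-dimensional block, $\mathcal G$ equals $-(1-p)/p$, $-\delta/(1-\delta)$ or $\omega^2$. On a two-dimensional block both projections have rank one. Writing $s=\operatorname{Tr}(P_T\Pi)\in[\eta,1]$ on that block, we find
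$$\det\mathcal G=\omega^2,\qquad\operatorname{Tr}\mathcal G=1+\omega^2-\frac s{p(1-\delta)} .$$
The characteristic polynomial is positive at $1$, and the trace is less than $2$. So all eigenvalues have real part less than $1$.

These blocks form a compact family. Hence there are constants $\gamma,\zeta\in(0,1)$ such that $\mathcal G_\gamma=(1-\gamma)I+\gamma\mathcal G$ satisfies $\|\mathcal G_\gamma^j\|\le C\zeta^j$ for all $j$. In particular, $(I-\mathcal G)^{-1}=\gamma\sum_{j\ge0}\mathcal G_\gamma^j$.

*The exact certificate.* Put
$$Y=y[E]+p^{-1}\Pi(I-\mathcal G)^{-1}w_0[E].$$
Then $Y\perp\mathcal N$. Since $P_T(I-\mathcal G)=P_T\Pi/p$, we have $P_TY=P_Ty[E]+u[E]=E$.

Split the series for $(I-\mathcal G)^{-1}$ at a fixed $m$. Its initial part is
$$\gamma\sum_{j<m}\mathcal G_\gamma^j=\sum_{i<m}b_i\mathcal G^i,\qquad b_i=\sum_{i\le j<m}\binom ji\gamma^{i+1}(1-\gamma)^{j-i}\in[0,1].$$
By Proposition 2 and (15), its contribution to $Y$ has $\|\cdot\|_\infty$ norm at most $C\varepsilon+o_P(1)$.

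The remaining operator has Euclidean operator norm at most $C\zeta^m$. Set it to zero off the event of Lemma 6. It depends only on the $P_k$ and $Q_k$. By Lemma 4, with probability tending to one its contribution has $\|\cdot\|_\infty$ norm at most $CK\zeta^m$, where $K$ depends on $w_0$ but not on $m$. Therefore
$$\|P_{T^\perp}Y\|_\infty\le a+C\varepsilon+CK\zeta^m+o_P(1).$$
Choose $\varepsilon$ small and then $m$ large, so that $a+C\varepsilon+CK\zeta^m<1$. Lemma 1 completes the proof. ∎
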